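\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title[State feedback regulation under polynomial stability]{A Short Proof of the Solvability Criterion for State Feedback Regulation under Polynomial Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} {\small
We give a short proof of the theorem of Boulite, Bouslous, Maniar and Saij on the state feedback regulation problem (SFRP). The control and observation operators are bounded, the exosystem is an isometric group, and the stabilized plant semigroup is bounded and polynomially stable. The theorem says that a control law comes from a solution of the regulator equations if and only if it solves the SFRP and its forcing operator is conform. We identify the partial integrals in the definition of conformity with states of the closed loop system, and obtain each regulator equation by a passage to the limit. The proof also shows that the admissibility assumption on the reference signals can be omitted when the SFRP includes a polynomial decay rate, as it does in the original formulation.
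}

\section{INTRODUCTION}
The subject of this paper is output regulation for the plant
\begin{equation}\label{plant}
\left\{\begin{array}{ll}
\dot z(t)=Az(t)+Bu(t)+\mathcal{U}_d(t),\quad & z(0)=z_0,\\
y(t)=Cz(t), & t\geq0.
\end{array}\right.
\end{equation}
The spaces $Z$, $U$, $Y$ of states, inputs and outputs are complex Banach spaces, $A$ is the generator of a $C_0$-semigroup on $Z$, $B\in\cL(U,Z)$ and $C\in\cL(Z,Y)$. The disturbance $\mathcal{U}_d$ and the reference signal $y_r$ come from an exosystem
\begin{equation}\label{exo}
\dot w(t)=Sw(t),\quad w(0)=w_0,\qquad \mathcal{U}_d(t)=Pw(t),\qquad y_r(t)=Qw(t),
\end{equation}
whose evolution $T_S(t)$ is a $C_0$-group of isometries of a Banach space $W$, with $P\in\cL(W,Z)$ and $Q\in\cL(W,Y)$. The tracking error is $e(t)=Cz(t)-Qw(t)$.

Let $K\in\cL(Z,U)$ and $L\in\cL(W,U)$. Following \cite{BBMS}, the law $u=Kz+Lw$ is said to \emph{solve the SFRP} if
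\begin{itemize}
\item[(R1)] the semigroup generated by $A+BK$ is bounded and polynomially stable, with exponent $\alpha>0$ (Definition \ref{defpoly});
\item[(R2)] $e(t)\to0$ as $t\to\infty$, for all $z_0\in Z$ and $w_0\in W$;
\item[(R3)] for all $z_0\in D(A)$ and $w_0\in D(S)$ there is a constant $m$, which may depend on them, such that $\|e(t)\|\le m\,t^{-1/\alpha}$ for $t>0$.
\end{itemize}
A solution of the \emph{regulator equations} is a pair $\Pi\in\cL(W,Z)$, $\Gamma\in\cL(W,U)$ with $\Pi(D(S))\subset D(A)$ and
\begin{equation}\label{reg}
\left\{\begin{array}{rcll}
A\Pi+B\Gamma+P&=&\Pi S\quad&\text{on }D(S),\\
C\Pi&=&Q&\text{on }W.
\end{array}\right.
\end{equation}

Francis \cite{Francis} characterized regulation by these equations in finite dimensions. Byrnes et al.\ \cite{Byrnes} treated exponentially stabilizable plants with finite-dimensional exosystems. Immonen and Pohjolainen \cite{IP,Immonen} treated strongly stabilizable plants with exosystems of the form \eqref{exo}. Under exponential stability, the Sylvester equation behind the first line of \eqref{reg} is always solved by an integral formula, see Phong \cite{Phong}. Under polynomial stability this integral may diverge. Boulite, Bouslous, Maniar and Saij \cite{BBMS} call $BL+P$ \emph{conform} when it converges on $D(S)$ to a bounded operator. Their main result \cite[Theorems 4.8 and 4.9]{BBMS} is that, under (R1), $L=\Gamma-K\Pi$ for a solution of \eqref{reg} if and only if $BL+P$ is conform and the law solves the SFRP. They prove it in two versions, one for admissible reference signals and one with a decay estimate that is uniform in the initial data.

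The necessity proof in \cite{BBMS} has four stages. The Sylvester equation is derived from difference quotients of improper integrals. It is integrated back into a convolution identity. That identity gives a formula for $e(t)$. Finally $C\Pi=Q$ is extracted from the formula, by a different argument for each version. The later results \cite[Theorem 5]{PP} and \cite[Theorem 8]{Paunonen} allow unbounded control and observation, for block diagonal and diagonal exosystems. They assume that the Sylvester equation is solvable, and then follow the last three stages.

We replace this chain by one observation, identity \eqref{key} below: \emph{the partial integrals in the definition of conformity are states reached by the closed loop system from a plant at rest.} The semigroup law for these states gives the first regulator equation in the limit, and their tracking errors converge to the residual of the second. Thus the necessity proof uses no computation with improper integrals, no convolution identity, no error formula and no stability. One argument covers both versions of the theorem, and it shows that admissibility is not needed. In the sufficiency proof, the same identity makes conformity a special case of the decay estimate, so the characterization of conform operators in \cite[Lemma 4.2]{BBMS} is not required there either.

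Several ingredients are borrowed. The variable $z-\Pi w$ of Section \ref{suff} is classical \cite{Francis,Byrnes}. Obtaining a steady state by starting in the remote past is a familiar idea, see \cite{IB}. The limit leading to \eqref{inv} is the usual proof of the intertwining property of wave operators \cite[Section XI.3]{RS}. The initial exosystem state $T_S(-t)w$ already occurs in the proof of \cite[Theorem 4.9]{BBMS}, where it is used together with the error formula and the initial plant state $\Pi T_S(-t)w$. Our contribution is to start the plant at $0$ instead, and to derive both equations from these trajectories.

Section \ref{prel} contains the definitions and identity \eqref{key}. Sections \ref{suff} and \ref{nec} prove the two implications, which are combined in Theorem \ref{main}. Section \ref{appl} applies the result to periodic tracking.

\section{Preliminaries on polynomial stability and the closed loop semigroup}\label{prel}
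For a generator $G$ we write $T_G(t)$ for its semigroup and $\|x\|_G=\|x\|+\|Gx\|$ for the graph norm, under which $D(G)$ is a Banach space. The operators $T_S(t)$ preserve $D(S)$ and the norm $\|\cdot\|_S$.

\begin{defn}\label{defpoly}
A bounded semigroup $T_G(t)$ is \emph{polynomially stable} with exponent $\alpha>0$ if there is $N>0$ such that
\begin{equation}\label{poly}
\|T_G(t)x\|\le N\,t^{-1/\alpha}\|x\|_G,\qquad x\in D(G),\ t>0.
\end{equation}
\end{defn}

This is the notion of \cite{Batkai}, normalized as in \cite[Section 2]{BBMS}. Since the semigroup is bounded and $D(G)$ is dense, \eqref{poly} implies $T_G(t)x\to0$ for every $x$.

We use three textbook facts about semigroups \cite[Sections II.6 and III.1]{EN}. For $x\in D(G)$, the orbit $T_G(t)x$ is the unique classical solution of $\dot v=Gv$, $v(0)=x$. A bounded perturbation of a generator is a generator with the same domain. The perturbed semigroup satisfies the variation of constants formula.

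Given $K$ and $L$, put $A_K=A+BK$, $T_K(t)=T_{A+BK}(t)$ and $\Delta=BL+P$. On $Z\times W$ let
\[
\cA(z,w)=(A_Kz+\Delta w,\;Sw),\quad D(\cA)=D(A)\times D(S),\qquad \cC(z,w)=Cz-Qw.
\]
Then $\cA$ generates the closed loop semigroup
\[
\cT(t)(z_0,w_0)=\Big(T_K(t)z_0+\int_0^tT_K(s)\Delta T_S(t-s)w_0\,ds,\;\;T_S(t)w_0\Big),
\]
and $e(t)=\cC\cT(t)(z_0,w_0)$. The choice $z_0=0$, $w_0=T_S(-t)w$ gives
\begin{equation}\label{key}
\boxed{\;\cT(t)\big(0,T_S(-t)w\big)=(\Pi_tw,\,w),\quad\text{where}\quad
\Pi_tw:=\int_0^tT_K(s)\Delta T_S(-s)w\,ds.\;}
\end{equation}

\begin{defn}[{\cite[Definition 4.1]{BBMS}}]\label{defconf}
The operator $\Delta$ is \emph{conform} for $T_K(t)$ if there is $\Pi\in\cL(W,Z)$ such that $\Pi_tw\to\Pi w$ as $t\to\infty$ for every $w\in D(S)$.
\end{defn}

In other words, the improper integral $\int_0^\infty T_K(s)\Delta T_S(-s)w\,ds$ exists on $D(S)$ and defines an operator that is bounded for the norm of $W$. The definition makes sense whether or not $T_K(t)$ is stable.

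\section{Sufficient conditions for the solvability of the SFRP}\label{suff}

\begin{thm}\label{thmsuff}
Assume {\rm(R1)}. Let $(\Pi,\Gamma)$ solve \eqref{reg} and let $L=\Gamma-K\Pi$. Then $u=Kz+Lw$ solves the SFRP, $BL+P$ is conform for $T_K(t)$, and there is $M>0$ such that, with $\beta=1/\alpha$,
\begin{equation}\label{rate}
\|e(t)\|\le M\,t^{-\beta}\big(\|z_0\|_A+\|w_0\|_S\big),\qquad z_0\in D(A),\ w_0\in D(S),\ t>0.
\end{equation}
\end{thm}

\begin{proof}
The bounded operator $E(z,w)=z-\Pi w$ maps $D(\cA)$ into $D(A)$. Equations \eqref{reg} read $A_K\Pi+\Delta=\Pi S$ and $C\Pi=Q$, that is,
\[
E\cA=A_KE\ \text{ on }D(\cA),\qquad \cC=CE.
\]
For $x\in D(\cA)$ the function $E\cT(t)x$ is therefore a classical solution of $\dot v=A_Kv$. Hence $E\cT(t)x=T_K(t)Ex$, and by density this holds for all $x=(z_0,w_0)$. Thus $e(t)=CT_K(t)Ex\to0$, which is (R2). For $x\in D(\cA)$, \eqref{poly} gives
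\begin{equation}\label{est}
\|E\cT(t)x\|\le Nt^{-1/\alpha}\big(\|Ex\|+\|E\cA x\|\big)\le M_0\,t^{-1/\alpha}\big(\|z_0\|_A+\|w_0\|_S\big),
\end{equation}
with $M_0$ independent of $x$ and $t$. Applying $C$ gives \eqref{rate} and (R3). Finally, let $w\in D(S)$. By \eqref{key}, estimate \eqref{est} at $x=(0,T_S(-t)w)$ says that $\|\Pi_tw-\Pi w\|\le M_0\,t^{-1/\alpha}\|w\|_S$. So $\Delta$ is conform.
\end{proof}

\section{Necessary conditions for the solvability of the SFRP}\label{nec}
The converse needs no stability assumption.

\begin{thm}\label{thmnec}
Let $BL+P$ be conform for $T_K(t)$, let $\Pi$ be as in Definition \ref{defconf}, and put $\Gamma=L+K\Pi$.
\begin{itemize}
\item[(i)] We have $\Pi(D(S))\subset D(A)$ and $A\Pi+B\Gamma+P=\Pi S$ on $D(S)$.
\item[(ii)] Suppose that, for some $\beta>0$, we have $\sup_{t>0}t^\beta\|e(t)\|<\infty$ whenever $z_0=0$ and $w_0\in D(S)$. Then $C\Pi=Q$.
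\end{itemize}
\end{thm}

\begin{proof}
Fix $w\in D(S)$.

(i) For $s,t\ge0$, apply \eqref{key} to $w$ at time $t$ and to $T_S(s)w$ at time $t+s$:
\[
\cT(s)(\Pi_tw,w)=\cT(t+s)\big(0,T_S(-t)w\big)=\big(\Pi_{t+s}T_S(s)w,\;T_S(s)w\big).
\]
Letting $t\to\infty$ gives
\begin{equation}\label{inv}
\cT(s)(\Pi w,w)=\big(\Pi T_S(s)w,\;T_S(s)w\big).
\end{equation}
As $\Pi$ is bounded, the right side has derivative $(\Pi Sw,Sw)$ at $s=0$. By the definition of a generator, $(\Pi w,w)\in D(\cA)$ and $A_K\Pi w+\Delta w=\Pi Sw$. This is (i).

(ii) The bounded operators $w_0\mapsto t^\beta\cC\cT(t)(0,w_0)$, $t>0$, from $(D(S),\|\cdot\|_S)$ to $Y$ are pointwise bounded. By the uniform boundedness principle their norms have a common bound $M$. Hence, by \eqref{key},
\[
\|C\Pi_tw-Qw\|=\big\|\cC\cT(t)\big(0,T_S(-t)w\big)\big\|\le M\,t^{-\beta}\|w\|_S.
\]
Letting $t\to\infty$ gives $C\Pi w=Qw$, and $D(S)$ is dense in $W$.
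\end{proof}

The two theorems together give the characterization.

\begin{thm}\label{main}
Let $T_{A+BK}(t)$ be bounded and polynomially stable with exponent $\alpha$, and let $L\in\cL(W,U)$. The following are equivalent.
\begin{itemize}
\item[(a)] $L=\Gamma-K\Pi$ for some solution $(\Pi,\Gamma)$ of the regulator equations \eqref{reg}.
\item[(b)] $BL+P$ is conform for $T_{A+BK}(t)$, and $u=Kz+Lw$ solves the SFRP.
\item[(c)] Condition {\rm(b)} holds, and \eqref{rate} holds for some $\beta,M>0$.
\end{itemize}
In that case \eqref{rate} holds with $\beta=1/\alpha$.
\end{thm}

\begin{proof}
Theorem \ref{thmsuff} gives (a)$\Rightarrow$(c) with $\beta=1/\alpha$, and (c)$\Rightarrow$(b) is trivial. In view of (R3), Theorem \ref{thmnec} gives (b)$\Rightarrow$(a).
\end{proof}

\begin{rem}
The equivalence (a)$\Leftrightarrow$(c) is \cite[Theorem 4.9]{BBMS}. For it the uniform boundedness principle can be skipped, since \eqref{rate} supplies $M$. The equivalence (a)$\Leftrightarrow$(b) gives \cite[Theorems 4.7 and 4.8]{BBMS} without their admissibility hypothesis.

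In \cite[Theorem 4.8]{BBMS} the stability hypothesis is printed for $T_A(t)$. We read it as a hypothesis on $T_{A+BK}(t)$, as in Theorems 3.2 and 4.9 there. The two readings agree for $K=0$. For arbitrary $K$ the printed one fails, as the scalar example $A=-1$, $B=1$, $K=2$, $P=Q=L=0$ shows.
\end{rem}

\begin{rem}
The reference signals are called \emph{admissible} \cite{Immonen} if, for all $R\in\cL(W,Y)$ and $w\in W$, the convergence $RT_S(s)w\to0$ as $s\to+\infty$ forces $Rw=0$. Under this hypothesis (b)$\Rightarrow$(a) holds even if (R3) is deleted from the SFRP. Indeed, for $w\in D(S)$, \eqref{inv} and (R2) give
\[
(C\Pi-Q)T_S(s)w=\cC\cT(s)(\Pi w,w)\to0,
\]
so $C\Pi=Q$ on $D(S)$, and hence on $W$.
\end{rem}

\begin{rem}
Two examples, both with $U=Y=\mathbb{C}$, $B=0$ and $C=0$, show the role of the remaining hypotheses.

$\bullet$ One cannot drop both (R3) and admissibility. Take $Z=\mathbb{C}$, $A=-1$, $P=0$, the left translation group on $W=C_0(\mathbb{R})$, and $Qw=w(0)$. Then $\Delta=0$ is conform and $e(t)=-w_0(t)\to0$, but $C\Pi=Q$ is impossible.

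$\bullet$ One cannot drop conformity. Take $Z=W=\ell^2$ with unit vectors $\phi_n$, $n\geq1$, the diagonal operators $A\phi_n=(in-1/n)\phi_n$ and $S\phi_n=in\phi_n$, and $P=I$, $Q=0$. Then $T_A(t)$ is contractive, $\|T_A(t)A^{-1}\|\le\sup_n n^{-1}\exp(-t/n)\le1/t$, and the error vanishes, so the SFRP is solved. The first regulator equation would force $\Pi\phi_n=n\phi_n$, which no bounded operator satisfies.
\end{rem}

\section{Application: Periodic tracking for polynomially stable SISO systems}\label{appl}
Let $U=Y=\mathbb{C}$ and $K=0$, and let $T_A(t)$ be bounded and polynomially stable. Fix $p>0$, put $\omega_k=2\pi k/p$, and suppose that $i\omega_k\in\rho(A)$ for all $k\in\mathbb{Z}$. Assume that $W$ is the closed span of vectors $\theta_k$ with $S\theta_k=i\omega_k\theta_k$ and $Q\theta_k=1$. This covers the spaces of $p$-periodic signals in \cite[Section 5]{BBMS}. Write
\[
H(i\omega_k)=C(i\omega_k-A)^{-1}B,\qquad H_d(k)=C(i\omega_k-A)^{-1}P\theta_k.
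\]

\begin{cor}
In this setting, let $L\in\cL(W,\mathbb{C})$ be such that $BL+P$ is conform for $T_A(t)$. Then $u=Lw$ solves the SFRP if and only if
\begin{equation}\label{freq}
H(i\omega_k)L\theta_k=1-H_d(k)\qquad\text{for all }k\in\mathbb{Z}.
\end{equation}
\end{cor}

\begin{proof}
Let $\Pi$ be as in Definition \ref{defconf}. Theorem \ref{thmnec}(i) gives $(i\omega_k-A)\Pi\theta_k=(BL+P)\theta_k$. So \eqref{freq} says that $C\Pi\theta_k=Q\theta_k$ for all $k$, that is, $C\Pi=Q$. This is sufficient by Theorem \ref{thmsuff} and necessary by Theorem \ref{thmnec}(ii).
\end{proof}

Assumptions 1 and 2 of \cite{BBMS} ensure that \eqref{freq} defines a bounded functional $L$, so the ``if'' part recovers \cite[Theorem 5.1]{BBMS}.

\end{document}
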